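# The Price of One-Hop Pooling in Online Clustering of Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering of bandits algorithms serve a user with a least-squares estimate pooled over similar users. To tolerate misspecified user models, the RCLUMB algorithm of Wang et al. (2023) keeps edges between users who differ by up to a tolerance $\zeta$, and pools over one-hop neighborhoods instead of connected components. We ask how much a user can lose by being pooled with neighbors who all agree with her up to $O(\zeta)$, and we determine the answer up to absolute constants. With at most $C\ge3$ i.i.d. arms per round and arm diversity at least $\lambda$, the worst-case long-run regret per round of RCLUMB, for small $\zeta$ and $\lambda$, is
$$\Theta\big(\min\{1,\ C\zeta^{2/C},\ \zeta/\sqrt\lambda,\ C\zeta\lambda^{1/C-1/2}\}\big).$$
This can be a constant for arbitrarily small $\zeta$, even on perfectly linear instances in dimension three. The cause is a self-sustaining Simpson's paradox created by overlapping neighborhoods. The non-robust CLUB algorithm obeys the same law with the misspecification level, which is smaller, in place of $\zeta$. We also show that a fixed pooling graph avoids the effect if and only if it is a disjoint union of cliques. Finally, we give a modified pooling step that reduces the loss to $O(\zeta)$.

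## 1 Introduction

In a contextual linear bandit, an agent repeatedly chooses among arms whose expected rewards are linear in their features. When it serves many users, it can learn faster by sharing data among those with similar preferences. This is the clustering of bandits (CB) problem. The standard algorithm, CLUB [2], maintains a graph over the users, deletes edges between users who look different, and pools data within connected components.

Wang et al. [1] introduced CB with misspecified user models (CBMUM), where rewards may deviate from linearity by $\epsilon_*$. Their algorithm RCLUMB tolerates preference gaps of order $\zeta\asymp\epsilon_*/\sqrt\lambda$, where $\lambda$ measures the diversity of the arms. Such gaps can add up along a path, so RCLUMB pools each user only with her direct neighbors. Every pooled user is then $O(\zeta)$-close to the one being served, and one would expect a loss of $O(\zeta)$ per round. Yet the bound proved in [1] is of order $\zeta\sqrt d/\lambda$. Does this amplification come from the proof or from the algorithm?

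We show that part of it comes from the one-hop rule itself. Users with different neighborhoods are served by different policies. In the pooled data, a user's identity therefore affects both the arm and the reward, and it confounds the regression. The bias can make everyone avoid a good arm, which removes the data that would correct it.

### 1.1 Our Contributions

**Exact Price of One-Hop Pooling.** We give matching upper and lower bounds on the long-run regret of RCLUMB in terms of $\zeta$, $\lambda$ and $C$ (Theorem 5.2). The lower bound is for the full algorithm, started from the complete graph, with its deletion rule and both exploration bonuses.

**Exact Robustness of CLUB.** We do the same for CLUB (Theorem 5.3). With many arms per round, CLUB amplifies $\epsilon_*$ by $1/\sqrt\lambda$ in the worst case, whereas RCLUMB amplifies it by $1/\lambda$.

**Characterization of Safe Graphs.** One-hop pooling on a fixed graph always costs $O(\zeta)$ if every component is a clique. Every other graph exhibits the full amplification (Theorem 5.4).

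**Improved Algorithm.** Pooling over disjoint cells around pivots improves the misclustering term of [1] by a factor $\sqrt d/\lambda$ and removes the number of clusters from its misspecification term (Theorem 5.5).

## 2 Related Work

Our results concern two lines of research: CB and misspecified linear bandits.

The paper [2] introduces CB, and [3] pools over item-dependent neighborhoods. The work [4] weakens the assumptions on the arms by adding uniform exploration. The work [5] studies the bias from pooling dissimilar users in a fixed offline dataset, where the estimate does not feed back into the data. The closest work is [1], whose Lemma 5.7 bounds the misclustering error by $O(\epsilon_*\sqrt d/\lambda^{3/2})$. We know of no sharper bound for RCLUMB, and of no earlier lower bound on the regret caused by overlapping pools.

The paper [6] introduces the enlarged bonus used by RCLUMB, and shows that ordinary LinUCB can fail on adversarial arm sets. The methods of [6, 7] lose about $\epsilon_*\sqrt d$ per round. Treating a parameter gap $\zeta$ as one more deviation, as [8] does for drift, therefore costs about $\zeta\sqrt d$. The work [9] studies agents with nearby parameters. The work [10] shows that a slightly misspecified regression fitted to one policy's data can induce a bad policy. Our lower bounds instead follow an algorithm along its whole trajectory with i.i.d. arms, and two of them need no misspecification.

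We borrow several ideas. The confounding is Simpson's paradox [11], and the persistent wrong belief resembles a Berk–Nash equilibrium [12]. Bounding a design through the least informative available arm comes from [2, 1]. Pivots come from correlation clustering [13].

## 3 Problem Setup

We use the model of [1]. There are $u$ users with unknown vectors $\theta_i\in\mathbb R^d$, $\|\theta_i\|\le1$. These take $m$ distinct values, which define the ground-truth clusters. In round $t\le T$, a user $i_t$ arrives with a menu of arms. The agent plays one, with feature $x_t$, and observes $r_t\in[0,1]$. We write $\|x\|_M^2=x^\top Mx$.

**Assumption 3.1 (Uniform arrivals).** The user $i_t$ is uniform and independent of the past.

**Assumption 3.2 (Diverse arms).** Each menu consists of $C'\le C$ independent draws from a fixed distribution on the unit ball, independent of the past and of $i_t$. With the minimum taken over one menu, define
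$$Q(w)=\mathbb E\min_a(w^\top x_a)^2,\qquad \lambda_*=\min_{\|w\|=1}Q(w).$$
We assume $\lambda_*\ge\lambda>0$.

**Assumption 3.3 (Bounded misspecification).** Arm $a$ has conditional mean reward $\mu_t(a)\in[0,1]$, and $|\mu_t(a)-x_a^\top\theta_{i_t}|\le\epsilon_*$.

**Remark 1.** The constant $\tilde\lambda_x$ of [1] is a closed-form lower bound on $\lambda_*$ (see the proof of Lemma J.1 there), so our upper bounds hold with $\lambda=\tilde\lambda_x$. Our tightness claims refer to $\lambda_*$. Always $\lambda_*\le1/d$. As in [1], $\epsilon_*$ need only be an upper bound on the deviations.

Let $\mu_t$ be the mean of the played arm. The regret is $R(T)=\mathbb E\sum_{t\le T}(\max_a\mu_t(a)-\mu_t)$. For a fixed instance, the long-run regret is measured by
$$\overline R=\limsup_{T\to\infty}R(T)/T,\qquad \underline R=\liminf_{T\to\infty}R(T)/T.$$

## 4 Algorithms

For a set $V$ of users with $n_V$ past samples, let $M_V=I+\sum x_sx_s^\top$ and $\hat\theta_V=M_V^{-1}\sum r_sx_s$, summing over those samples. We write $n_i,\hat\theta_i$ when $V=\{i\}$.

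**Recommendation.** Given a pool $V$, the agent maximizes the index $\min\{1,x^\top\hat\theta_V+B_V(x)\}$, breaking ties without regard to the user. The bonus is
$$B_V(x)=\beta\|x\|_{M_V^{-1}}+\epsilon_*\sum_s|x^\top M_V^{-1}x_s|\ \le\ (\beta+\epsilon_*\sqrt{n_V})\|x\|_{M_V^{-1}},\tag{1}$$
where the inequality is Cauchy–Schwarz.

**Graph Update.** The graph starts complete. After each round, an edge $(i,l)$ at the served user is deleted if
$$\|\hat\theta_i-\hat\theta_l\|\ge\alpha_1\big(f(n_i)+f(n_l)\big)+\zeta,\qquad f(n)=\sqrt{\tfrac{1+\log(1+n)}{1+n}}.\tag{2}$$
Hence (2) is false, with the current statistics, for every surviving edge.

**Pooling.** We compare three algorithms.

- **RCLUMB** [1] pools over the closed neighborhood of $i_t$.
- **CLUB** [2] pools over the connected component of $i_t$. It drops the $\epsilon_*$ term from (1) and $\zeta$ from (2).
- **PIVOT**, our modification, works in epochs starting at rounds $1,2,4,\dots$. At the start of an epoch it takes a maximal independent set of the graph as pivots, and assigns every other user to an adjacent pivot. This partitions the users into cells. It computes the index from the current epoch's data in the cell of $i_t$. The graph update is unchanged.

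**Definition 4.1 (Admissible tuning).** A tuning is admissible if, as $T\to\infty$, we have $\alpha_1\to\infty$, $\alpha_1=T^{o(1)}$ and $0\le\beta=O(\alpha_1)$. For RCLUMB we also require a fixed $\zeta\ge\epsilon_*/\sqrt{\lambda_*}$.

This covers the analysis of [1]. There $\beta\asymp\sqrt{\log T}$, the term $\alpha_1f(n)$ stands for a confidence radius at level $1/T$, and the tolerance is $\epsilon_*\sqrt{2/\tilde\lambda_x}$, half of what [1] calls $\zeta$.

## 5 Theoretical Analysis

We state the results, prove the key lemma for the upper bounds, and outline the main lower bound. Full proofs are in the Appendix. Throughout, $C\ge3$, and $c,c_0$ denote positive absolute constants.

**Definition 5.1 (Amplification function).** For $z>0$ and $\ell=\max\{\lambda,z^2\}$, let
$$\Psi(z)=\frac z{\sqrt\ell}\min\{1,C\ell^{1/C}\}=\min\Big\{1,\ Cz^{2/C},\ \frac z{\sqrt\lambda},\ Cz\lambda^{1/C-1/2}\Big\}.$$
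Note that $\Psi(z)\ge z$ for $z\le1$, and $\Psi(kz)\le k\Psi(z)$ for $k\ge1$.

**Theorem 5.2 (Main result on RCLUMB).** Let the tuning be admissible, with tolerance $0<\zeta\le1$.

(i) Every instance has $\overline R\le28\,\Psi(\zeta)$.

(ii) If $\zeta,\lambda\le c_0$, there is an instance with $d=3$, $m=O(\log(1/\zeta))$ and no deviations on which $\underline R\ge c\,\Psi(\zeta)$ for every such tuning.

**Theorem 5.3 (Robustness of CLUB).** Let the tuning be admissible and $0<\epsilon_*\le1$.

(i) Every instance has $\overline R\le8\,\Psi(\epsilon_*)$.

(ii) If $\epsilon_*,\lambda\le c_0$, there is an instance with $d=3$ and $m=2$ on which $\underline R\ge c\,\Psi(\epsilon_*)$.

**Theorem 5.4 (Safe graphs).** Fix a graph $G$ on the users. Let an arbitrary logging rule play the first $\sqrt T$ rounds. Afterwards, pool over closed neighborhoods in $G$, with $\beta\le T^{o(1)}$ and $\epsilon_*\le\zeta\sqrt{\lambda_*}$. Consider instances in which adjacent users are within distance $\zeta$.

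(i) If every component of $G$ is a clique, then always $\overline R\le8\zeta$.

(ii) Otherwise there is $c_G>0$ such that, whenever $\zeta,\lambda\le c_G$, some logging rule and some instance with $d=3$ and no deviations give $\underline R\ge c_G\Psi(\zeta)$.

For the last result, let $\gamma_1$ be the smallest distance between preference vectors that exceeds $3\zeta$, or $\infty$ if there is none. Let $\tilde u$ count the users within $3\zeta$ of another cluster. These are the definitions of [1] with $3\zeta$ in place of $\zeta$.

**Theorem 5.5 (Regret of PIVOT).** Let $L=\log(duT^3)$, $n_1=\lceil8L/\lambda\rceil$, $\beta=1+\sqrt{2L+d\log(1+T/d)}$, $\alpha_1=2\beta\sqrt{n_1}$ and $\zeta=\epsilon_*\sqrt{8/\lambda}\le1$. For $T\ge2$,
$$R(T)=O\Big(\frac{udL^3}{\lambda\gamma_1^2}+\frac{mL^2}\lambda+\frac{\tilde u}u\zeta T+\epsilon_*T\sqrt{d\log\frac{2e}{d\lambda}}+dL\sqrt{mT}\Big).$$
In particular, $\overline R=O(\zeta)$.

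**Discussion and Comparison.** Suppose $C\ge\log(1/\lambda)$, $\epsilon_*\le\lambda$ and $\zeta\asymp\epsilon_*/\sqrt\lambda$. For small $\lambda$, the worst-case losses per round are as follows.

| Algorithm | Loss per round |
|---|---|
| RCLUMB, misclustering term of [1] | $O(\epsilon_*\sqrt d/\lambda^{3/2})$ |
| RCLUMB | $\Theta(\epsilon_*/\lambda)$ |
| CLUB | $\Theta(\epsilon_*/\sqrt\lambda)$ |
| PIVOT | $O(\epsilon_*/\sqrt\lambda)$ |

- When $\epsilon_*=\lambda\to0$, RCLUMB can lose a constant per round, while the losses of CLUB and PIVOT tend to zero. Unlike CLUB, PIVOT also keeps at most $m$ pools with high probability.
- For fixed $C$, the worst case of RCLUMB over all arm distributions is $\Theta(\min\{1,C\zeta^{2/C}\})$, with no dependence on $d$.
- In the hard instance, every individual estimate is consistent, and the final graph joins exactly the users within distance $\zeta$. Better cluster detection would not help.

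The upper bounds in Theorems 5.2 and 5.3 rest on the following lemma. It turns a bound on the smallest error in a menu into a bound on the largest.

**Lemma 5.6.** If $Q(w)\le z^2$, then $\mathbb E\min\{1,\max_a|w^\top x_a|\}\le3\Psi(z)$.

*Proof.* Let $P(s)=\mathbb P(|w^\top x|>s)$ for a single arm. By independence, $s^2P(s)^C\le s^2P(s)^{C'}\le z^2$. Also $\|w\|\le z/\sqrt\lambda$. With $S=\min\{1,z/\sqrt\lambda\}=z/\sqrt\ell$, the expectation is therefore at most
$$\int_0^S\min\{1,C(z/s)^{2/C}\}\,ds\le S\min\Big\{1,\frac{C\ell^{1/C}}{1-2/C}\Big\}\le3\Psi(z).\qquad\square$$

For $C=2$ the same integral is $O(z\log(1/z))$, so the polynomial loss begins at three arms.

**Sketch for Theorem 5.2(ii).** One arm type, the *gem*, lies along the third coordinate. Another, the *probe*, has a small third coordinate proportional to $-\eta$. Users who like the probe have neighborhoods that like it, so they receive it more often, and its pooled reward is inflated by $\Omega(\zeta)$. The regression attributes this to the third coordinate and undervalues the gem by $\Omega(\zeta/\eta)$. The gem is then played only when the whole menu consists of gems. That has probability $\eta^2$, too little to correct the bias.

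The difficulty is to make an optimistic algorithm enter this state and stay there while edges are deleted. Two large clusters that dislike the gem start the process. A geometric chain of clusters then keeps the neighborhoods overlapping at every scale down to $\zeta$.

## 6 Conclusion

Closeness of the pooled users does not make pooling safe when they are served by different policies. We determined the resulting loss for RCLUMB, identified the graphs that avoid it, and removed it with disjoint pools. Theorems 5.2–5.4 are asymptotic in $T$, concern specific algorithms, and have unoptimized constants. Three questions remain: (1) how early the effect appears, (2) whether a bounded number of clusters suffices in Theorem 5.2(ii), and (3) how large the effect is on real data.

# Appendix

## A Preliminaries

In Appendices A–E the instance is fixed and $T\to\infty$. All $o(\cdot)$ terms have deterministic bounds that are uniform over the rounds considered and may depend on the instance. Put
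$$t_0=\alpha_1^2\sqrt{\log\alpha_1},\qquad\nu=8u\alpha_1^2\log\alpha_1,$$
so that $\beta^2=o(t_0)$ and $t_0=o(\nu)$. For Theorem 5.4, which has no graph update, take $\alpha_1=T^{1/5}$ in these definitions.

Consider the finitely many bounded sequences $\mathbb 1\{i_s=i\}Y_s$. Here $Y_s$ is $1$, an entry of $x_sx_s^\top$, an entry of $(r_s-\mu_s)x_s$, or the indicator of one of the four arm types in Appendix C. Let $\mathcal E$ be the event that, for all $t\ge\alpha_1/2$, each partial sum is within $t^{2/3}$ of the sum of its conditional expectations given the past. Azuma's inequality and a union bound give $\mathbb P(\mathcal E)=1-o(1)$. We work on $\mathcal E$. Statements about round $t$ use only the part of $\mathcal E$ determined before that round.

**Lemma A.1.** Let $t\ge\alpha_1/2$, $V\ne\emptyset$, $S_V=M_V/n_V$ and $\|\theta\|\le1$.

(a) $w^\top S_Vw\ge(1-o(1))Q(w)$ for all $w$.

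(b) $S_V(\hat\theta_V-\theta)=n_V^{-1}\sum_sx_s(\mu_s-x_s^\top\theta)+o(1)$.

(c) If $|\mu_s-x_s^\top\theta|\le z$ for all samples of $V$, then $Q(\hat\theta_V-\theta)\le z^2+o(1)$. Hence $\|\hat\theta_V-\theta\|\le z/\sqrt{\lambda_*}+o(1)$.

(d) If $t\ge t_0$, then $B_V(x)\le(\epsilon_*+o(1))\|x\|_{S_V^{-1}}\le\zeta+o(1)$. For CLUB, $B_V(x)=o(1)$.

*Proof.* We have $n_V=(1+o(1))t|V|/u$. Given the past and the user, any rule satisfies $\mathbb E(w^\top x_s)^2\ge Q(w)$. Thus $w^\top S_Vw\ge Q(w)-o(1)\|w\|^2$, which gives (a). Part (b) is the normal equation, in which the noise and ridge terms are $o(n_V)$.

For (c), multiply (b) by $w=\hat\theta_V-\theta$ to get $\|w\|_{S_V}^2\le z\|w\|_{S_V}+o(1)\|w\|$, and apply (a). Part (d) follows from (1) and (a). $\square$

**Lemma A.2.** For some instance-dependent $\sigma_0>0$, no edge is deleted before round $\sigma_0\nu$. If there are no deviations, RCLUMB deletes an edge between users at distance $\Delta>\zeta$ at round $(1+o(1))\nu/(\Delta-\zeta)^2$, and never deletes one with $\Delta<\zeta$.

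*Proof.* The function $f$ is decreasing. At round $\sigma\nu$ we have $2\alpha_1f(n_i)=\sigma^{-1/2}+o(1)$, locally uniformly in $\sigma>0$.

We claim that $\|\hat\theta_i\|<\alpha_1f(n_i)$ before round $\sigma_0\nu$, which rules out (2). If $n_i\le\alpha_1/2$, this follows from $\|\hat\theta_i\|\le\sqrt{n_i}$. Otherwise $\|\hat\theta_i\|=O(1)$ by Lemma A.1(c), and a small $\sigma_0$ suffices.

Without deviations, $\hat\theta_i=\theta_i+o(1)$ from then on. The threshold in (2) is $\zeta+\sigma^{-1/2}+o(1)$ and never falls below $\zeta$. This gives the remaining claims. $\square$

## B Proofs of the Upper Bounds

Consider $t\ge T^{3/4}$, so that $\alpha_1f(n_i)=o(1)$. Earlier rounds and the complement of $\mathcal E$ contribute $o(T)$.

Let $w=\hat\theta_V-\theta_{i_t}$, which is independent of the menu. Since $\mu_t(a)\le1$, the index of arm $a$ is within $|w^\top x_a|+B_V(x_a)+\epsilon_*$ of $\mu_t(a)$. The regret of the round is thus at most
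$$\min\{1,2\max_a|w^\top x_a|\}+2\max_aB_V(x_a)+2\epsilon_*.\tag{3}$$

**Theorem 5.2(i).** Individual estimates have error at most $\zeta+o(1)$ by Lemma A.1(c). By (2), adjacent users are then within $3\zeta+o(1)$. Since $\epsilon_*\le\zeta$, Lemma A.1(c) applied to the pool gives $Q(w)\le(4\zeta)^2+o(1)$. Now (3) and Lemma 5.6 give $\overline R\le3\Psi(8\zeta)+4\zeta\le28\Psi(\zeta)$. $\square$

**Theorem 5.3(i).** By (2), individual estimates in one component agree up to $o(1)$. As $S_V^{-1}$ is bounded, $\hat\theta_V=\hat\theta_{i_t}+o(1)$. Hence $Q(w)\le\epsilon_*^2+o(1)$, and $\overline R\le3\Psi(2\epsilon_*)+2\epsilon_*\le8\Psi(\epsilon_*)$. $\square$

**Theorem 5.4(i).** After logging, the members of a clique $V$ use the same rule, so their matrices $S_{\{i\}}$ agree up to $o(1)$. Let $\bar\theta$ be their mean preference. Then $n_V^{-1}\sum_sx_sx_s^\top(\theta_{i_s}-\bar\theta)=o(1)$, and only the deviations remain in Lemma A.1(b). As in part (c), $\|\hat\theta_V-\bar\theta\|\le\zeta+o(1)$. Hence $\|w\|\le2\zeta+o(1)$, and (3) is at most $8\zeta+o(1)$. $\square$

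## C The Hard Arm Distribution

Let $z=\zeta$, or $z=\epsilon_*$ for CLUB. Put $\ell=\max\{\lambda,z^2\}$ and $\eta=4\sqrt\ell$. Fix $\kappa\le1/4000$. We assume $\eta\le\kappa/4$, which holds when $z$ and $\lambda$ are small.

Let the menu size $C'$ be the largest integer in $[3,C]$ with $p:=\eta^{2/C'}\le1/(4C')$. If $C'=C$, then $C'p\ge C\ell^{1/C}$. Otherwise maximality gives $p>(4C'+4)^{-1-1/C'}$, so $C'p\ge1/14$. In both cases,
$$(z/\eta)\,C'p\ge\Psi(z)/56.\tag{4}$$

Let $v=e_2-\eta e_3$. There are four types of arms in $\mathbb R^3$.

| Type | Feature | Probability |
|---|---|---|
| anchor of level $\xi$ | $\frac12(1-\eta+2\xi)e_1$ | $1/(4C')$ |
| probe | $\frac12v$ | $\kappa/C'$ |
| gem | $\frac14e_3$ | $p$ |
| filler | $\frac14e_2$ | the remainder |

The level $\xi\in[0,\kappa]$ is random, with a law chosen later. Any specified slots of a menu are all fillers with probability at least $1/4$.

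Menus of only anchors, only fillers, or only gems each have probability at least $\eta^2$. Also $Q(e_3)\le\eta^2/16+\eta^2/4$. Therefore
$$\lambda\le\eta^2/16\le\lambda_*\le\eta^2.\tag{5}$$

Call a user **locked** in a round if her rule ranks the gem strictly below the filler, and the filler strictly below the probe and all anchors. A locked user plays the gem with probability $\eta^2$, the filler with a fixed probability $q_0\ge1/2$, an anchor with probability at least $1/5$, and the probe with a probability $\pi\in[\kappa/4,\kappa]$. We use three facts, in which $0<D\le\kappa$.

**(F1)** A locked user with $\theta_{i,3}-\theta_{i,2}\ge D/2$ has expected regret at least $C'pD/32$. This comes from menus with one gem and fillers elsewhere.

**(F2)** Let $i$ and $l$ be locked. Suppose that $i$ strictly prefers the probe at every anchor level where $l$ weakly does. Then $\pi_i\ge\pi_l$. If their strict preferences also differ on a set of levels of probability $P$, then $\pi_i-\pi_l\ge\kappa P/24$. This comes from menus with one probe, one such anchor, and fillers elsewhere.

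**(F3)** A user is locked if her pooled estimate $\hat\theta$ satisfies $\hat\theta_1,\hat\theta_2,v^\top\hat\theta\in[0.49,0.51]$ and $\hat\theta_2-\hat\theta_3\ge D/2-o(1)$, and all bonuses are at most $D/50$. Numerical subscripts denote coordinates here and below. Indeed, the gem's index is then below the filler's, the filler's is below $0.13$, and the others lie in $[0.24,0.27]$.

The first coordinate is fitted from the anchors alone. The next lemma gives the other two.

**Lemma C.1.** Suppose that the only deviation is $\epsilon\ge0$ on the probe. Suppose that, up to $o(1)$, each user $i\in V$ has played the filler, gem and probe with frequencies $q$, $g$ and $\Pi_i$, where $q,g\ge\eta^2$. Let bars and covariances refer to a uniform user in $V$, and put
$$\Gamma=\operatorname{Cov}(\Pi_i,v^\top\theta_i)+2\bar\Pi\epsilon.$$
Then, up to $o(1)$, the last two coordinates of $\hat\theta_V-\bar\theta$ are
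$$(\delta_2,\delta_3)=\frac{4\Gamma}{1+4\bar\Pi(1/q+\eta^2/g)}\Big(\frac1q,\,-\frac\eta g\Big).\tag{6}$$

*Proof.* Apply Lemma A.1(b) with $\theta=\bar\theta$. The filler and gem terms on the right cancel across users. What remains is
$$\Big(\tfrac1{16}\operatorname{diag}(q,g)+\tfrac14\bar\Pi vv^\top\Big)\delta=\tfrac14\Gamma v+o(1),$$
and the Sherman–Morrison formula gives (6). $\square$

At the locked frequencies $q=q_0$ and $g=\eta^2$, and for $\Gamma\ge0$, this yields
$$\delta_3\le-\Gamma/\eta,\qquad0\le\delta_2\le v^\top\delta\le12\Gamma.\tag{7}$$
At these frequencies the probe and anchors have $\|x\|_{S_V^{-1}}\le4$. For RCLUMB, (5) gives $\epsilon_*\le\zeta\eta$. Hence
$$B_V(x)\le\kappa\zeta+o(1)\quad\text{for the probe and all anchors.}\tag{8}$$

## D Proof of Theorem 5.2(ii)

**The instance.** Take $\kappa=1/4000$ and Bernoulli rewards without deviations. There are clusters $k=0,\dots,K$ with
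$$y_k=2\zeta(5/3)^{K-2-k},\qquad\theta^k=\big(\tfrac12,\ \tfrac12+y_k,\ \tfrac12+d_k\big).$$
Here $d_0=d_1=-D$, $d_k=D$ for $k\ge2$, and $D=y_0/100$. Cluster $k\ge2$ has $5^k4^{K-k}$ users. If these total $W$, clusters $0$ and $1$ have $100W$ users each.

Step 4 produces an absolute constant $c_1\le\kappa$, independent of $K$. Choose the largest $K$ with $y_0\le c_1\zeta/\eta$. For small $c_0$ we then have $5\le K=O(\log(1/\zeta))$ and
$$y_0\le\kappa/4,\qquad2D\eta\le c_1\zeta,\qquad D\ge0.006\,c_1\zeta/\eta\ge100\zeta.\tag{9}$$

To draw an anchor level, take $\Xi$ with $\mathbb P(\Xi>s)=(\zeta/(2s))^{1/3}$ for $s\ge\zeta/2$. Set $\xi=\Xi$ if $\Xi\le y_0/2$, and $\xi=0.7y_0$ otherwise.

**Step 1: the graph.** For $k<l$, the distance $\Delta_{kl}=\|\theta^k-\theta^l\|$ lies between $y_k-y_l$ and $1.004(y_k-y_l)$. The only distances below $\zeta$ are $\Delta_{K-2,K-1}=0.8\zeta$ and $\Delta_{K-1,K}=0.48\zeta$. All others are at least $1.28\zeta$.

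Write $t=\sigma\nu$ and $\tau=\zeta+\sigma^{-1/2}$. By Lemma A.2, all deletions occur in finitely many windows of length $o(\nu)$, and they end before $\sigma=13\zeta^{-2}$. Call a round **regular** if $t\ge t_0$ and it lies outside these windows. Only $o(\nu)$ rounds are irregular.

In a regular round, cluster $k$ pools over $N(k)=\{l:\Delta_{kl}<\tau\}$. Each coordinate of $\theta^k$ is monotone in $k$, so $N(k)$ is an interval whose endpoints are nondecreasing in $k$. Call $k$ **live** if $N(k)\ne\{k\}$. Every member of a live cluster's pool is live and has always been live. Clusters $K-2,K-1,K$ end as a path and remain live forever.

**Step 2: the induction.** Let $\bar y(I)$ be the mean of $y$ over the users in $I$. We claim that, in every regular round, each live cluster with pool $I$ satisfies the following.

- **(L)** Its users are locked.
- **(P)** After the first deletion window, they strictly prefer the probe to anchors with $\xi<0.99\bar y(I)$. They strictly prefer anchors with $\xi>1.01\bar y(I)$ to the probe.

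Before the first window all users share one rule. Lemma C.1 then applies with $\Gamma=0$ and gives $\hat\theta_V=\bar\theta+o(1)$. Since $\bar\theta_3\le\frac12-D/2$ and bonuses are at most $\zeta+o(1)$, (F3) gives (L).

Now fix a later regular round $t$, and assume the claim for all earlier regular rounds.

**Step 3: ordering the policies.** Consider an earlier regular round and live clusters $k<l$ with pools $I,I'$. We show that $\pi_k\ge\pi_l$. We also show that
$$\pi_k-\pi_l\ge c\,(\zeta/y_{\min I})^{1/3}\tag{10}$$
if $\min I<\min I'$, or if $I\ne I'$ and $\min I\ge2$.

Equal pools give equal rules, so assume $I\ne I'$. Then (P) applies, and there are three cases.

- If $\min I=0$, then $\bar y(I)\ge0.79y_0$, and the probe beats all anchors.
- If $\min I=1$, then $\bar y(I)\in[0.59y_0,0.6y_0]$, and the probe beats exactly the levels $\xi\le y_0/2$.
- If $\min I\ge2$, then $\bar y(I)\le0.36y_0$, and the probe loses to all levels above $0.4y_0$.

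The same cases describe $I'$. The sets of levels $\{0.7y_0\}$ and $(0.4y_0,0.5y_0]$ each have probability at least $c(\zeta/y_0)^{1/3}$. So (F2) proves both assertions when $\min I\le1$.

Now let $I=[a,b]$ with $a\ge2$. Increasing either endpoint by one multiplies $\bar y$ by at most $17/18$:

- A new cluster $b+1$ carries at least $1/5$ of the weight and has $y_{b+1}\le0.6\bar y$. The factor is at most $0.92$.
- If $a<b$, cluster $a$ carries a share $s\ge1/4$ of the sum of the $y$ values. Its share of the weight is $s'=s\bar y/y_a\le7s/9$. Removing it gives the factor $(1-s)/(1-s')\le1-(s-s')\le17/18$.

Thus $\bar y(I')\le\frac{17}{18}\bar y(I)$, and so $1.01\bar y(I')<0.96\bar y(I)$. By (P), the two rules are ordered as in (F2), and they differ on all levels in $[0.96\bar y(I),0.98\bar y(I)]$. Since $\bar y(I)\ge y_K=0.72\zeta$, this interval lies in $[\zeta/2,y_0/2]$. Its probability is at least $c(\zeta/y_a)^{1/3}$, which proves (10).

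**Step 4: the covariance.** Let $I=[a,b]$, $a<b$, be the pool of a live cluster at round $t$. For $k\in I$, let $\Pi_k$ be $1/t$ times the sum of $\pi_k$ over earlier regular rounds. Only $o(t)$ rounds are irregular, so Lemma C.1 applies at the locked frequencies. If $\omega_k$ is the share of cluster $k$ in the pool, then
$$\Gamma=\sum_{k<l}\omega_k\omega_l(\Pi_k-\Pi_l)\,v^\top(\theta^k-\theta^l).\tag{11}$$
Every term is nonnegative, by Step 3 and because $v^\top(\theta^k-\theta^l)\ge y_k-y_l$. Also, $v^\top\theta^k$ is a constant plus $y_k-\eta d_k\in[0,2y_k]$. Hence
$$0\le\Gamma\le2\kappa\bar y(I).\tag{12}$$

Suppose $a\ge2$. We show that $\Gamma\ge c_1\zeta$.

The owner of the pool has lost cluster $a-1$, so now $\tau\le1.004y_{a-1}<0.61y_{a-2}$. Therefore the period in which $\tau\in(0.65y_{a-2},0.78y_{a-2})$ lies entirely in the past. During that period, $\min N(a)=a-2<\min N(a+1)$, because
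$$\Delta_{a-2,a}<0.65y_{a-2},\qquad\Delta_{a-2,a+1}>0.78y_{a-2},\qquad\Delta_{a-3,a}>y_{a-2}\ \ (\text{if }a\ge3).$$
The period lasts at least $c\nu y_a^{-2}$ rounds. In its regular rounds, (10) gives $\pi_a-\pi_{a+1}\ge c(\zeta/y_a)^{1/3}$.

Rounds with such a gap form a constant fraction of the past:

- If $a\le K-3$, the edge between $a$ and $a+1$ is still present, so $\tau\ge0.4y_a$. Since $\zeta\le0.3y_a$, we get $t\le100\nu y_a^{-2}$.
- If $a\ge K-2$, then $y_a\le2\zeta$. After round $13\nu\zeta^{-2}$ the three live clusters have distinct pools, so (10) gives the gap in all those rounds too.

Thus $\Pi_a-\Pi_b\ge\Pi_a-\Pi_{a+1}\ge c(\zeta/y_a)^{1/3}$. We also have $\omega_b\ge\frac15$ and $\omega_a\ge\frac15(\frac45)^{K-a}$. Keeping only the term $(a,b)$ in (11) gives
$$\Gamma\ge c\,(4/5)^{K-a}\zeta^{1/3}y_a^{2/3}\ge c_1\zeta\Big(\tfrac45(5/3)^{2/3}\Big)^{K-a}\ge c_1\zeta.$$

**Step 5: closing the induction.** Let $\hat\theta$ be the estimate of this pool. We have $\hat\theta_1=\frac12+o(1)$ and, by (7), $\hat\theta_2\ge\frac12-o(1)$.

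- If $a\le1$, the pool contains cluster $1$. Then $\bar\theta_3\le\frac12-D/2$ and $\delta_3\le0$.
- If $a\ge2$, then (7), (9) and Step 4 give $\bar\theta_3+\delta_3\le\frac12+D-c_1\zeta/\eta\le\frac12-D$.

The other conditions of (F3) follow from (7), (9) and (12). This proves (L).

Twice the estimated reward of the probe minus twice that of an anchor of level $\xi$ is
$$\bar y(I)-\xi-\eta\bar d+v^\top\delta+o(1).$$
By (7)–(9) and (12), twice the difference of the indices therefore differs from $\bar y(I)-\xi$ by at most $24\kappa\bar y(I)+5\kappa\zeta+o(1)<\bar y(I)/100$. This proves (P).

**Step 6: the regret.** Cluster $K$ holds at least $1/1005$ of the users, and it is locked in all but $o(T)$ rounds. Its users have $\theta_{i,3}-\theta_{i,2}=D-y_K\ge D/2$. By (F1), (9) and (4),
$$\underline R\ge c\,C'pD\ge c\,\Psi(\zeta).\qquad\square$$

## E Proofs of Theorems 5.3(ii) and 5.4(ii)

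**Theorem 5.3(ii).** Use Appendix C with $z=\epsilon_*$, $\kappa=1/4000$, $\xi=0$ and $D=\kappa\epsilon_*/(8\eta)$. Three users have preference $(\frac12,\frac12,\frac12-D)$ and one has $(\frac12,\frac12,\frac12+D)$. Every user has deviation $+\epsilon_*$ on the probe. We show that all users are locked from round $t_0$ on.

Until round $\sigma_0\nu$ they share one rule, by Lemma A.2. So (6) applies with $\Gamma=2\bar\Pi\epsilon_*$, and gives $\delta_3\le0\le\delta_2\le v^\top\delta\le2\epsilon_*$. Since $\bar\theta_3=\frac12-D/2$, (F3) applies.

In later rounds, by induction, all users have the locked frequencies up to $o(1)$. In any pool, $\bar\Pi\in[\kappa/4,\kappa]$, and the covariance in $\Gamma$ has absolute value at most $2\kappa\eta D$. Thus
$$2D\eta=\kappa\epsilon_*/4\le\Gamma\le3\kappa\epsilon_*.$$
By (7), $\hat\theta_3\le\frac12-D+o(1)$, and (F3) applies again. Finally, apply (F1) to the fourth user and use (4). $\square$

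**Theorem 5.4(ii).** Let $H$ be a component that is not a clique, and write $N[i]$ for closed neighborhoods. Every $i\in H$ has a neighbor $l$ with $N[l]\ne N[i]$, since otherwise $N[i]$ would be a clique equal to $H$.

Averages over distinct sets are distinct linear functionals. So we can choose $b\in[0,1]^u$ whose averages $\bar b_i$ over $N[i]$ differ by at least some $\gamma>0$ whenever the neighborhoods differ. Use Appendix C with $\kappa$ a small absolute multiple of $\gamma$, and $\xi$ uniform on $[0,\zeta]$. Set
$$\theta_i=\big(\tfrac12-\tfrac12\zeta b_i,\ \tfrac12+\kappa\zeta\bar b_i,\ \tfrac12+D\big),\qquad D=\frac{c_2\zeta}{2\eta},\qquad c_2=\frac{\kappa^2\gamma^2}{96u^2}.$$
All users are within $\zeta$ of each other, and $D\ge100\zeta$ when $\eta$ is small.

Let the logging rule be locked, and let it prefer the probe exactly at the levels $\xi<\zeta\bar b_i/2$. We claim that each $i\in H$ stays locked, and follows this threshold except possibly at levels within $\gamma\zeta/8$ of it.

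Assume this holds for all earlier rounds. Users with equal $\bar b$ have had equal rules. If $\bar b_i>\bar b_l$, then (F2) gives $\pi_i-\pi_l\ge\kappa\gamma/96$. Every pool in $H$ contains such a pair. Expanding the covariance over pairs, as in (11), gives $c_2\zeta\le\Gamma\le\kappa^2\zeta$.

In the pool of $i$, the estimate $\hat\theta_1$ is, up to $o(1)$, an average of the users' first coordinates. The weights agree up to a factor $1+O(\kappa)$, because anchor frequencies and anchor lengths do. Hence $\hat\theta_1=\frac12-\frac12\zeta\bar b_i+O(\kappa\zeta)$.

Now (7) gives $\hat\theta_3\le\frac12-D+o(1)$, so $i$ is locked by (F3). By (7) and (8), twice the probe's index minus twice an anchor's index is $\frac12\zeta\bar b_i-\xi+O(\kappa\zeta)$, with an absolute implied constant. Our choice of $\kappa$ makes the error smaller than $\gamma\zeta/8$, which closes the induction. Then (F1) and (4) finish the proof. $\square$

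## F Proof of Theorem 5.5

**Each cell is a single linear bandit.** Fix an epoch and a cell $V$, with mean preference $\bar\theta_V$. Condition on the past, the menu, and the event $i_t\in V$. The arm is then determined, while $i_t$ is still uniform on $V$. So the reward lies in $[0,1]$ and has conditional mean within $\epsilon_*$ of $x_t^\top\bar\theta_V$. The differences between users act as noise.

**Concentration.** We use two published bounds.

- For predictable $x_s$ and conditionally 1-sub-Gaussian noise $N_s$, with probability at least $1-e^{-L}$, at all times $\|\sum x_sN_s\|_{M^{-1}}^2\le2L+\log\det M$ [14, Theorem 1].
- For adapted $0\preceq X_j\preceq I$ with conditional means at least $\lambda I$, we have $\mathbb P(\lambda_{\min}(\sum_{j\le n}X_j)\le n\lambda/2)\le de^{-n\lambda/8}$ [15, Theorem 3.1].

Apply both to the data of each user, and of each cell in each epoch. There are at most $2uT$ such streams. Let $\theta$ denote $\theta_i$ or $\bar\theta_V$, respectively. With probability $1-O(1/T)$, every stream satisfies, at every sample size $n$,
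$$|x^\top(\hat\theta-\theta)|\le B(x)\ \ \forall x,\qquad\|\hat\theta-\theta\|_M\le\beta+\epsilon_*\sqrt n,\qquad M\succeq(1+n\lambda/2)I\ \text{ if }n\ge n_1.$$
The failure event contributes $O(1)$ to the regret.

**The graph.** These bounds imply $\|\hat\theta_i-\theta_i\|<\alpha_1f(n_i)+\zeta/2$. For $n_i\ge n_1$, use the eigenvalue bound. For $n_i<n_1$, the error is at most $\beta+\zeta\sqrt L<2\beta\le\alpha_1f(n_i)$. So each ground-truth cluster remains a clique, and there are at most $m$ pivots.

The ends of a surviving edge are at distance less than $2\alpha_1(f(n_i)+f(n_l))+2\zeta$. By a Chernoff bound on the arrivals, with probability $1-O(1/T)$ every user has $4\alpha_1f(n_i)\le\gamma_1/3$ after $T_0=O(udL^3/(\lambda\gamma_1^2))$ rounds. From then on, adjacent users are within $3\zeta$.

Epochs starting by round $T_0$ cost at most $2T_0$. In later epochs, cells have diameter at most $6\zeta$. A user not counted in $\tilde u$ lies in a cell contained in her own cluster.

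**The regret.** By optimism, a round costs at most
$$2B_V(x_t)+2\epsilon_*+2\|\theta_{i_t}-\bar\theta_V\|.$$
The last term contributes at most $12\zeta T\tilde u/u$ in expectation.

Fix a cell with $n$ samples in its epoch, and charge one unit for each of its first $2n_1$ rounds. These charges total $O(mL^2/\lambda)$. Let $w_j=\|x_j\|_{M_{j-1}^{-1}}$ and $\phi_j=\log\det M_j$. Since $w_j\le1$, we have $w_j^2\le2(\phi_j-\phi_{j-1})$.

The first part of the bonus sums to $\beta\sum_jw_j\le\beta\sqrt{2nd\log(1+n/d)}$. Over at most $m$ cells per epoch and over the doubling epochs, this is $O(dL\sqrt{mT})$.

For the second part, summation by parts gives
$$\sum_{j>2n_1}jw_j^2\le4\sum_{j>n_1}(j-n_1)(\phi_j-\phi_{j-1})=4\sum_{j=n_1}^{n-1}(\phi_n-\phi_j)\le4d\sum_{j=1}^n\log\frac{2n}{dj\lambda}\le4nd\log\frac{2e}{d\lambda}.$$
Here we used $\phi_n\le d\log(1+n/d)$, $\phi_j\ge d\log(1+j\lambda/2)$ and $d\lambda\le1$. By (1) and Cauchy–Schwarz, the second part sums to at most $2\epsilon_*n\sqrt{d\log(2e/(d\lambda))}$. This is linear in $n$, so summing over cells adds no factor of $m$.

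Adding the terms proves the bound. Finally, $d\log(2e/(d\lambda))\le2/\lambda$, which gives $\overline R=O(\zeta)$. $\square$
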